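\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Model}{\mathfrak{S}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Lift}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}

\title{Non-uniform Instance Optimal Decoding\\ and a Marginal Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keriven and Gribonval proved that a deterministic, possibly non-linear, operator admits an instance optimal decoder if and only if it has a Lower Restricted Isometry Property (LRIP). For non-uniform recovery with a random operator they gave a sufficient condition and left the converse open. We extend the equivalence to random operators, on arbitrary pseudometric sets and with optimal constants. The necessary and sufficient condition is that the LRIP inequality hold with high probability for any two random signals that are \emph{each} independent of the operator, although the pair need not be. We also show that the earlier condition is not necessary: it can require $n$ linear measurements where one suffices. As an application, we find the sharp number of Gaussian measurements needed to recover a fixed $k$-sparse vector with error at most $B\norm{e}$ for all noise vectors $e$. When $1\ll k\ll n$, it is $2k\log(n/k)/\log\frac{B^4}{2B^2-1}$.
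\end{abstract}

\section{Introduction}

A random measurement process is often required to work only on the signal at hand, and not on all signals at once. Such \emph{non-uniform} guarantees can hold where uniform ones are impossible \cite{CDD}, and many sufficient conditions for them are known. This paper gives a condition that is both necessary and sufficient.

We work in the framework of \cite{KG}. Signals belong to a pseudometric set $(E,d)$, measurements belong to a seminormed space $(F,\norm{\cdot})$, and one observes
\[
y=\Psi(x^\star)+e,
\]
where the map $\Psi:E\to F$ need not be linear or continuous. Prior knowledge is described by a model set $\Model\subset E$.

\paragraph{Instance optimality and the LRIP.} A decoder has the Instance Optimality Property (IOP) when its error is controlled by $\norm{e}$ and by the distance from $x^\star$ to $\Model$. The main theorem of \cite{KG} says that, for a deterministic $\Psi$, such a decoder exists if and only if the LRIP inequality
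\begin{equation}\label{eq:lrip}
d(x,x')\le\alpha\norm{\Psi(x)-\Psi(x')}+\eta
\end{equation}
holds for all $x,x'\in\Model$. For a random $\Psi$, Theorem 2 of \cite{KG} derives a non-uniform IOP from a Boundedness Property together with the \emph{non-uniform LRIP}:
\begin{equation}\label{eq:nulrip}
\forall x\in\Model,\qquad \PP\big[\text{\eqref{eq:lrip} holds for all }x'\in\Model\big]\ge1-\rho .
\end{equation}
No converse is obtained there.

\paragraph{Contribution.} Test \eqref{eq:lrip} on two random elements $X,X'$ of $\Model$, and require that it fail with small probability. The resulting property depends on what the two signals may know about $\Psi$. For a finite model, the known versions of the LRIP are the first, second and fourth rows below.
\begin{center}
\begin{tabular}{ll}
\hline
Constraint on $(X,X')$ & Property\\
\hline
none & uniform LRIP\\
$X$ is independent of $\Psi$ & non-uniform LRIP \eqref{eq:nulrip}\\
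$X$ is independent of $\Psi$, and so is $X'$ & \emph{marginal LRIP}\\
the pair $(X,X')$ is independent of $\Psi$ & pointwise LRIP\\
\hline
\end{tabular}
\end{center}
We prove that the third row is equivalent to the non-uniform IOP (Theorem \ref{thm:main}). The equivalence of \cite{KG} is the case where the law of $\Psi$ is a point mass. The second row is too strong and the fourth is too weak, already for Gaussian matrices and sparse vectors (Theorem \ref{thm:gauss}).

\paragraph{Outline.} Section \ref{sec:related} reviews earlier work. Section \ref{sec:main} contains the equivalence. Section \ref{sec:use} explains how to prove or refute the marginal LRIP and applies this to Gaussian matrices. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Deterministic operators.} Cohen, Dahmen and DeVore \cite{CDD} characterized instance optimality for sparse vectors by a null space property. Bourrier et al.\ \cite{BDPPG} treated general models and noise, and \cite{KG} removed linearity. The use of Kirszbraun's theorem to build Lipschitz decoders in Hilbert spaces is known, see \cite{CDPW}.

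\paragraph{Random operators and random signals.} Sufficient conditions for non-uniform recovery appear in \cite{CDD,CP,KG}, and instance optimal sparse recovery from non-linear observations is studied in \cite{CM}. Two-sided results are available when the signal has a given prior. Posterior sampling is then nearly optimal \cite{JKDP}, and the best average error is within a factor two of an average distance between two posterior samples \cite{GCAH}. Wu and Verd\'u \cite{WV} study Lipschitz decoders that are correct on a set of large prior probability. In our problem there is no prior, and one event must cover all noise vectors, including those chosen with knowledge of $\Psi$. We know of no earlier characterization in this setting.

\paragraph{Origin of the tools.} Duality between covers and matchings in a graph of violated inequalities is standard in property testing \cite{FLN,BRY}. Its optimal transport form is used in adversarial classification \cite{BCM}. That duality can make two-point lower bounds tight is a theme of \cite{PW}. Flows and compactness are used in \cite[\S20.1.1]{MC} to describe achievable success probabilities in matrix completion. Our Gaussian lower bounds borrow the geometric weights and the greedy encoder of sparse superposition codes \cite{JB,VST}, and the soft covering estimate of channel resolvability \cite{Hay}.

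\section{Equivalence between non-uniform IOP and marginal LRIP}\label{sec:main}

\subsection{General tolerance}

A random operator is a complete probability space $(\Omega,\mathcal A,\PP)$ whose elements $\Psi$ are maps $E\to F$. Our only assumption is that each $\Psi(x)$ is a random vector in the usual (strong) sense: it is an almost sure limit of measurable functions with finitely many values. This covers every deterministic operator, and all Borel random vectors when $F$ is separable. A statement holds ``with probability at least $p$'' if it holds on an event of probability at least $p$. A decoder is a map $\Delta:\Omega\times F\to E$.

We collect the modelling error and the additive error in a \emph{tolerance} $\sigma:E\to[0,\infty]$. Each value $\sigma(x)$ may depend measurably on $\Psi$.

\begin{definition}[Non-uniform IOP]
A decoder $\Delta$ satisfies $\mathrm{IOP}(B,\sigma,\rho)$ if for every $x\in E$, with probability at least $1-\rho$,
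\begin{equation}\label{eq:iop}
\forall e\in F,\qquad d\big(x,\Delta(\Psi,\Psi(x)+e)\big)\le\sigma(x)+B\norm{e}.
\end{equation}
\end{definition}

Definition 3 of \cite{KG} is the case $\sigma(x)=A\,d'(x,\mathrm P_\Model(x))+\lambda$, where $d'$ is a second pseudometric and $\mathrm P_\Model$ is a projection onto the model.

\begin{definition}[Marginal LRIP]
An \emph{admissible pair} consists of two finitely-valued random elements $X,X'$ of $E$, defined jointly with $\Psi$, each of which is independent of $\Psi$. Two signals $x,x'$ are \emph{in conflict} if
\begin{equation}\label{eq:conflict}
d(x,x')>\alpha\norm{\Psi(x)-\Psi(x')}+\sigma(x)+\sigma(x').
\end{equation}
The operator satisfies $\mathrm{MLRIP}(\alpha,\sigma,\tau)$ if every admissible pair is in conflict with probability at most $\tau$.
\end{definition}

In other words, an adversary fixes the laws of $X$ and $X'$ before seeing $\Psi$, and chooses their coupling afterwards. The following theorem is proved in Appendix \ref{app:main}.

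\begin{theorem}[Equivalence for random operators]\label{thm:main}
Let $\Psi$ be a random operator, $\sigma$ a tolerance, and $\alpha,B>0$.
\begin{enumerate}
\item If some decoder satisfies $\mathrm{IOP}(B,\sigma,\rho)$, then $\Psi$ satisfies $\mathrm{MLRIP}(B,\sigma,2\rho)$.
\item If $\Psi$ satisfies $\mathrm{MLRIP}(\alpha,\sigma,\tau)$, then for every $\varepsilon>0$ some decoder satisfies $\mathrm{IOP}(2\alpha,2\sigma+\varepsilon,\tau)$. It can be taken jointly measurable when $E$ and $F$ are separable.
\item Suppose that $E$ and $F$ are Hilbert spaces and that $\sigma$ takes values in $\{0,\infty\}$. If $\Psi$ satisfies $\mathrm{MLRIP}(\alpha,\sigma,\tau)$, then some decoder satisfies $\mathrm{IOP}(\alpha,\sigma,\tau)$ and is $\alpha$-Lipschitz in $y$.
\end{enumerate}
\end{theorem}

No Boundedness Property is assumed. The term $\varepsilon$ accounts for an infimum that may not be attained, as it does in \cite{BDPPG,KG}.

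\begin{proposition}
None of the constants $B$, $\sigma$, $2\rho$ in the conclusion of (i), or $2\alpha$, $2\sigma$, $\tau$ in the conclusion of (ii), can be reduced by a fixed factor.
\end{proposition}

\begin{proof}
Take $F=\RR$ and $E\subset\RR$. For $B$, take $E=\RR$, $\Psi=\mathrm{id}$, $\sigma=0$ and $B=1$. For $\sigma$, take $E=[0,1]$, $\Psi=0$, $\sigma=1/2$ and $\Delta=1/2$.

In the remaining examples $E=\{0,1\}$. Let $\Psi$ be the constant $0$, the constant $1$, or the identity, with probabilities $\rho,\rho,1-2\rho$. Decode to the constant in the first two cases, and to the point nearest to $y$ in the third. This gives $\mathrm{IOP}(2,0,\rho)$, while $0$ and $1$ are in conflict with probability $2\rho$.

If $\Psi=0$ with probability $\tau$ and $\Psi=\mathrm{id}$ otherwise, then $\mathrm{MLRIP}(1,0,\tau)$ holds. When $\Psi=0$, every decoder makes an error $1$ on one of the two noiseless signals. When $\Psi=\mathrm{id}$, the observation $y=1/2$ forces an error $1=2\norm e$ on one of the two signals. Finally, $\Psi=0$ has no conflict for $\sigma=1/2$, and forces an error $1=2\sigma$.
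\end{proof}

\subsection{A condition on the model alone}

We say that $\Psi$ has the \emph{marginal LRIP on $\Model$} with parameters $(\alpha,\eta,\tau)$ if every admissible pair with values in $\Model$ violates \eqref{eq:lrip} with probability at most $\tau$. This is $\mathrm{MLRIP}(\alpha,\sigma,\tau)$ with $\sigma=\eta/2$ on $\Model$ and $\sigma=\infty$ elsewhere.

\begin{corollary}\label{cor:model}
\begin{enumerate}
\item Suppose that a decoder recovers each $x\in\Model$, with probability at least $1-\rho$, within $B\norm e+\lambda$ for all $e$. Then $\Psi$ has the marginal LRIP on $\Model$ with parameters $(B,2\lambda,2\rho)$.
\item Suppose that $\Psi$ has the marginal LRIP on $\Model$ with parameters $(\alpha,\eta,\tau)$, and let $\varepsilon>0$. There is a decoder such that for all $x^\star\in E$ and $x\in\Model$, with probability at least $1-\tau$, for all $e$,
\[
d\big(x^\star,\Delta(\Psi,\Psi(x^\star)+e)\big)\le d(x^\star,x)+2\alpha\norm{\Psi(x^\star)-\Psi(x)}+2\alpha\norm e+\eta+\varepsilon .
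\]
In Hilbert spaces with $\eta=0$, one may replace $2\alpha$ by $\alpha$ and $\varepsilon$ by $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{thm:main} with $\sigma=\lambda$ on $\Model$ and $\sigma=\infty$ elsewhere. For (ii), apply the guarantee of Theorem \ref{thm:main} to the signal $x$ with the noise $\Psi(x^\star)-\Psi(x)+e$, and use the triangle inequality.
\end{proof}

For a deterministic operator, take $\rho=\tau=0$ and the infimum over $x$. This gives the equivalence of \cite[Theorem 1]{KG}, with the same constants.

For a random operator, \eqref{eq:nulrip} implies the marginal LRIP with $\tau=\rho$, by conditioning on $X$. The Boundedness Property of \cite{KG} is a bound in probability on $\norm{\Psi(x^\star)-\Psi(x)}$. Inserting it in (ii) gives the guarantee of \cite[Theorem 2]{KG} under a weaker hypothesis, with a different decoder.

The next result, proved in Appendix \ref{app:gap}, shows that the converse of that theorem is false. It remains false if one may change the constants and replace $\Psi$ by any other linear operator that reduces dimension.

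\begin{proposition}\label{prop:gap}
Let $n\ge2$ and $0<\rho<1/3$. There is a closed set $\Model$ in the Euclidean space $\RR^n$, containing $0$, with the following properties.
\begin{enumerate}
\item For a single standard Gaussian measurement $\Psi(x)=\langle g,x\rangle$, some decoder satisfies $\mathrm{IOP}(8/\rho,\sigma,3\rho)$ with $\sigma(x)=(1+8/\rho^2)\,d(x,\Model)$.
\item For every linear map $\Psi$ of rank less than $n$ and all $\alpha,\eta$, inequality \eqref{eq:lrip} fails for $x=0$ and some $x'\in\Model$.
\end{enumerate}
\end{proposition}

\section{Proving and refuting the marginal LRIP}\label{sec:use}

\subsection{Two strategies}

To prove the property, attach to each signal $x$ an event $\Good_x$ of probability at least $1-\rho$, in such a way that $x$ and $x'$ are never in conflict on $\Good_x\cap\Good_{x'}$. For an admissible pair, independence gives
\begin{equation}\label{eq:typical}
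\PP[\text{conflict}]\le\PP[\Psi\notin\Good_X]+\PP[\Psi\notin\Good_{X'}]\le2\rho .
\end{equation}
The gain over \eqref{eq:nulrip} is that $\Psi$ may be assumed to behave typically on both signals.

To refute the property, plant a conflicting pair in the operator, and show that neither signal alone carries much information about the result. Transport inequalities then turn approximate independence into exact independence, at the price of a small perturbation.

\subsection{Illustration}

For Gaussian matrices the two strategies meet. Let $\Sigma_k\subset\RR^n$ be the set of $k$-sparse vectors, and let $\Psi$ be an $m\times n$ matrix with independent $\mathcal N(0,1/m)$ entries. Norms are Euclidean and logarithms are natural. For $B>1$, set
\[
\gamma_1(B)=\frac{2}{\log\frac{B^4}{2B^2-1}},\qquad
\gamma_2(B)=\frac{2}{\log (B^2)-1+B^{-2}} .
\]
We have $\gamma_1<\gamma_2$, because $\log(2-B^{-2})<1-B^{-2}$. The next theorem is proved in Appendix \ref{app:gauss}.

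\begin{theorem}[Sharp threshold]\label{thm:gauss}
Fix $B>1$. Let $k\to\infty$, $n/k\to\infty$ and $m/(k\log(n/k))\to\gamma\in(0,\infty)$.
\begin{enumerate}
\item If $\gamma>\gamma_1(B)$, then $\Psi$ has the marginal LRIP on $\Sigma_k$ with parameters $(B,0,o(1))$. Some decoder satisfies $\mathrm{IOP}(B,\sigma,o(1))$ with $\sigma(x)=(B+2)\,d(x,\Sigma_k)$.
\item If $\gamma<\gamma_1(B)$, then some admissible pair in $\Sigma_k$ satisfies $\norm{X-X'}>B\norm{\Psi X-\Psi X'}$ with probability $1-o(1)$. Moreover, if a decoder recovers each $x\in\Sigma_k$, with probability at least $p_n$, within $B\norm e$ for all $e$, then $p_n\to0$.
\item If $\gamma<\gamma_2(B)$, then with probability $1-o(1)$ some $z\in\Sigma_k$ satisfies $\norm z>B\norm{\Psi z}$. Hence, for $\alpha=B$, $x=0$ and any $\eta$, the probability in \eqref{eq:nulrip} tends to $0$.
\end{enumerate}
\end{theorem}

Between $\gamma_1$ and $\gamma_2$, recovery with constant $B$ is therefore possible although the non-uniform LRIP with constant $B$ fails. The ratio $\gamma_2/\gamma_1$ tends to $2$ as $B\to1$. On the other side, the pointwise LRIP holds for every $\gamma>0$ by the law of large numbers, including below $\gamma_1$, where every decoder fails.

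\section{Conclusion}

The equivalence between instance optimality and a lower isometry bound extends to non-uniform recovery, provided that the bound is tested on pairs of signals that are separately independent of the operator. The condition is precise enough to locate a phase transition. The results concern existence only: the decoder of Theorem \ref{thm:main} is not constructive, and we do not know whether the threshold $\gamma_1$ can be reached in polynomial time.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Part (i).} Let $\Good_x$ be an event of probability at least $1-\rho$ on which \eqref{eq:iop} holds. On $\Good_x\cap\Good_{x'}$, the point $z=\Delta(\Psi,\Psi(x'))$ satisfies
\[
d(x,z)\le\sigma(x)+B\norm{\Psi(x')-\Psi(x)},\qquad d(x',z)\le\sigma(x').
\]
So $x$ and $x'$ are not in conflict for $\alpha=B$, and \eqref{eq:typical} applies.

\medskip
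From now on, assume $\mathrm{MLRIP}(\alpha,\sigma,\tau)$. Let $C_{x,x'}$ denote the event \eqref{eq:conflict}. It is symmetric in $x,x'$, and $C_{x,x}=\emptyset$.

\paragraph{Step 1: duality on a finite set.} Let $T\subset E$ be finite and non-empty. We claim that there are measurable functions $f_x:\Omega\to[0,1]$ such that, for all $x,x'\in T$,
\begin{equation}\label{eq:cover}
\EE f_x\le\tau/2,\qquad f_x+f_{x'}\ge\mathbf 1_{C_{x,x'}}\quad\text{almost surely}.
\end{equation}
The conflicts form a random graph on $T$. Let $H$ range over the finitely many graphs that occur with probability $p_H>0$. Consider the linear program that minimizes $t$ over variables $t\in\RR$ and $f_H(x)\ge0$, subject to
\[
f_H(x)+f_H(x')\ge1\quad(\{x,x'\}\in H),\qquad \sum_Hp_Hf_H(x)\le t\quad(x\in T).
\]
It is feasible and bounded. By duality, its value $t^*$ is the maximum of $\sum_Hp_H\sum_{a\in H}w_H(a)$ over probability vectors $\mu$ on $T$ and edge weights $w_H\ge0$ such that
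\[
\sum_{a\in H:\ x\in a}w_H(a)\le\mu(x)\qquad\text{for all }H,x.
\]
Take an optimal $(\mu,w)$. Given $\Psi$, with conflict graph $H$, draw $(X,X')$ as follows. For each edge $a=\{x,x'\}$, put mass $w_H(a)$ on $(x,x')$ and the same mass on $(x',x)$. Put mass $\mu(x)-\sum_{a\ni x}w_H(a)$ on $(x,x)$. Both conditional marginals equal $\mu$ whatever $\Psi$ is, so the pair is admissible. It is in conflict with probability $2t^*$. Hence $t^*\le\tau/2$, and an optimal primal solution, truncated at $1$, gives \eqref{eq:cover}.

\paragraph{Step 2: compactness.} The set $K=\{f\in L^\infty(\PP):0\le f\le1,\ \EE f\le\tau/2\}$ is weak-$*$ compact, so $K^E$ is compact. Each constraint $f_x+f_{x'}\ge\mathbf 1_{C_{x,x'}}$ defines a closed subset of $K^E$. By Step 1, any finitely many of these subsets have a common point. Thus one family $(f_x)_{x\in E}$ satisfies \eqref{eq:cover} for all $x,x'\in E$. Choose representatives and set $\Good_x=\{f_x<1/2\}$. By Markov's inequality and \eqref{eq:cover},
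\begin{equation}\label{eq:good}
\PP(\Good_x)\ge1-\tau,\qquad \PP(\Good_x\cap\Good_{x'}\cap C_{x,x'})=0 .
\end{equation}

\paragraph{Step 3: removing the null sets.} There may be uncountably many null sets in \eqref{eq:good}, so we cannot discard their union. We use the lifting theorem \cite{Mah}: on a complete probability space there is a map $\Lift:\mathcal A\to\mathcal A$ such that
\begin{itemize}
\item $\Lift(V)$ differs from $V$ by a null set;
\item $\Lift(V)=\Lift(V')$ whenever $V$ and $V'$ differ by a null set;
\item $\Lift(\emptyset)=\emptyset$ and $\Lift(V\cap V')=\Lift(V)\cap\Lift(V')$.
\end{itemize}
For $(x,v,s)\in E\times F\times[0,\infty)$, let
\[
V(x,v,s)=\Good_x\cap\{\sigma(x)+\alpha\norm{\Psi(x)-v}\le s\}.
\]
Call the triple \emph{active} for $\Psi$ if $\Psi\in\Lift(V(x,v,s))$. With $\inf\emptyset=\infty$, define
\[
r_\Psi(z,y)=\inf\{d(z,x)+s+\alpha\norm{y-v}:\ (x,v,s)\text{ is active for }\Psi\}.
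\]

Suppose that $(x,v,s)$ and $(x',v',s')$ are active for the same $\Psi$. Then $V(x,v,s)\cap V(x',v',s')$ has a non-empty lift, and therefore positive probability. By \eqref{eq:good}, it contains an operator for which $x,x'$ are not in conflict. Using that operator and the triangle inequality gives $d(x,x')\le s+s'+\alpha\norm{v-v'}$. It follows that for \emph{every} $\Psi$ and all $z,z',y,y'$,
\begin{equation}\label{eq:P1}
d(z,z')\le r_\Psi(z,y)+r_\Psi(z',y')+\alpha\norm{y-y'}.
\end{equation}

Now fix $x$. There is a countable set $Q\subset F$ whose closure contains $\Psi(x)$ almost surely. Outside a single null set, $V(x,v,s)$ agrees with its lift for all $v\in Q$ and all rational $s$. If $\Psi\in\Good_x$ and $\sigma(x)<\infty$, we thus almost surely have active triples $(x,v,s)$ with $v\to\Psi(x)$ and $s\to\sigma(x)$. Hence, for almost every $\Psi\in\Good_x$,
\begin{equation}\label{eq:P2}
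\forall y\in F,\qquad r_\Psi(x,y)\le\sigma(x)+\alpha\norm{\Psi(x)-y}.
\end{equation}
This is also trivially true when $\sigma(x)=\infty$.

\paragraph{Part (ii).} Choose $z=\Delta(\Psi,y)$ with $r_\Psi(z,y)\le\inf_{z'}r_\Psi(z',y)+\varepsilon$. By \eqref{eq:P1},
\[
d(x,z)\le r_\Psi(x,y)+r_\Psi(z,y)\le2r_\Psi(x,y)+\varepsilon .
\]
Together with \eqref{eq:P2} and \eqref{eq:good}, this is $\mathrm{IOP}(2\alpha,2\sigma+\varepsilon,\tau)$.

For measurability, note first that any union $W$ of sets $\Lift(V_i)$ is measurable. Indeed, let $W_0$ be a countable subunion of maximal probability. Each $V_i$ lies in $W_0$ up to a null set, so $\Lift(V_i)\subset\Lift(W_0)$. Thus $W_0\subset W\subset\Lift(W_0)$, and completeness applies. The set $\{\Psi:r_\Psi(z,y)<t\}$ is such a union, so $r_\Psi(z,y)$ is measurable in $\Psi$. It is also Lipschitz in $(z,y)$, or identically infinite. When $E$ and $F$ are separable, it is therefore jointly measurable. We may then take $\Delta(\Psi,y)$ to be the first suitable point of a fixed dense sequence in $E$.

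\paragraph{Part (iii).} By \eqref{eq:P1}, the set $\{(y,z):r_\Psi(z,y)=0\}$ is the graph of an $\alpha$-Lipschitz map from a subset of $F$ to $E$. Kirszbraun's theorem \cite{Kir,Val} states that such a map between Hilbert spaces extends to all of $F$ with the same constant. Let $\Delta(\Psi,\cdot)$ be an extension. For almost every $\Psi\in\Good_x$ with $\sigma(x)=0$, \eqref{eq:P2} gives $\Delta(\Psi,\Psi(x))=x$. The Lipschitz bound then gives \eqref{eq:iop} with $B=\alpha$. \qed

\section{Proof of Proposition \ref{prop:gap}}\label{app:gap}

Let $(u_j)_{j\ge1}$ be dense in the unit sphere. Put $R=8/\rho^2$, $x_0=0$ and $x_j=R^ju_j$, and let $\Model=\{x_j:j\ge0\}$. This set is closed.

(i) Let $\Good_{x_0}=\Omega$, and let $\Good_{x_j}=\{\rho/2\le|\langle g,u_j\rangle|\le2/\rho\}$ for $j\ge1$. These events have probability at least $1-\rho$. For $i<j$, on $\Good_{x_i}\cap\Good_{x_j}$ we have
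\[
|\Psi x_j-\Psi x_i|\ge R^j\Big(\frac\rho2-\frac{2}{\rho R}\Big)=\frac{\rho R^j}{4}\ge\frac\rho8\norm{x_j-x_i}.
\]
By \eqref{eq:typical}, the marginal LRIP holds on $\Model$ with parameters $(8/\rho,0,2\rho)$. Apply the Hilbert case of Corollary \ref{cor:model}(ii), with $x$ a point of $\Model$ nearest to $x^\star$. By Markov's inequality, $|\Psi(x^\star-x)|\le\norm{x^\star-x}/\rho$ with probability at least $1-\rho$. This gives the claim.

(ii) The kernel of $\Psi$ contains a unit vector, so $\alpha\norm{\Psi u_j}\le1/2$ for infinitely many $j$. For these $j$ we have $\norm{x_j}-\alpha\norm{\Psi x_j}\ge R^j/2$, which eventually exceeds $\eta$. \qed

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Put $c_B=1-B^{-2}$, so that $\gamma_1=2/\log\frac1{1-c_B^2}$. Note that $k/m\to0$ and $(\log n)/m\to0$.

For $s<m$, all singular values of a standard Gaussian $m\times s$ matrix lie within $\sqrt s+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$ \cite[Theorem 9.26]{FR}. A union bound over supports gives a constant $C_1=C_1(\gamma)$ such that, with probability $1-o(1)$,
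\begin{equation}\label{eq:upper}
\norm{\Psi z}\le C_1\norm z\qquad\text{for all }z\in\Sigma_{2k}.
\end{equation}
In the same way, all columns of $\Psi$ have norm $1+o(1)$ with probability $1-o(1)$.

\subsection*{Part (i)}

Choose $c\in(0,c_B)$ and $\delta\in(0,1)$ such that
\[
\frac\gamma2\log\frac1{1-c^2}>1,\qquad (1-\delta)(1-c-2\delta)\ge B^{-2}.
\]
Call a set $S$ of $k$ coordinates \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(a)] $\norm{\Psi z}^2\ge(1-\delta)\norm z^2$ for all $z\in\RR^S$.
\item[(b)] For every set $T$ of $k$ coordinates disjoint from $S$, all unit vectors $v\in\Psi(\RR^S)$ and $v'\in\Psi(\RR^T)$ satisfy $|\langle v,v'\rangle|\le c+2\delta$.
\end{itemize}
For a fixed $S$, (a) has probability $1-o(1)$.

For fixed $S$ and $T$, the two subspaces in (b) are distributed as the ranges of independent uniformly random isometries $O,O':\RR^k\to\RR^m$. For fixed unit vectors $a,a'$, the variable $1-\langle Oa,O'a'\rangle^2$ has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. Its distribution function at $t$ is at most $t^{(m-1)/2}$, as one sees by rescaling the integral to $[0,1]$. Let $a,a'$ range over a $\delta$-net of the sphere with at most $(3/\delta)^k$ points. A union bound shows that (b) fails with probability at most
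\[
(en/k)^k\,(3/\delta)^{2k}\,(1-c^2)^{(m-1)/2}=o(1).
\]

Let $S$ and $S'$ both be regular, and let $z=z_1+z_2$ with $z_1\in\RR^S$ and $z_2\in\RR^{S'\setminus S}$. Use (b) for $S$, and then (a) for both $S$ and $S'$:
\[
\norm{\Psi z}^2\ge(1-c-2\delta)\big(\norm{\Psi z_1}^2+\norm{\Psi z_2}^2\big)\ge B^{-2}\norm z^2 .
\]
For each $x\in\Sigma_k$, fix a set of $k$ coordinates containing its support, and let $\Good_x$ be the event that this set is regular. Then \eqref{eq:typical} gives the marginal LRIP.

The decoder comes from the Hilbert case of Corollary \ref{cor:model}(ii), with $x$ a best $k$-term approximation of $x^\star$. Indeed, $\norm{\Psi(x^\star-x)}\le(1+1/B)\norm{x^\star-x}$ with probability $1-o(1)$, uniformly in $x^\star$.

\subsection*{Part (ii)}

We write $\KL$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, and $d_H$ for Hamming distance. We use two transport inequalities.
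\begin{itemize}
\item Marton \cite{Mar}: a law $\nu$ on a product of $k$ finite sets can be coupled with the uniform law $U$ so that $\EE\, d_H\le\sqrt{k\,\KL(\nu\|U)/2}$.
\item Talagrand \cite{Tal}: a law $\nu$ on a Euclidean space can be coupled with the standard Gaussian law $\Gamma$ so that the mean squared distance is at most $2\KL(\nu\|\Gamma)$.
\end{itemize}

\paragraph{Step 1: planting a conflict.} Let $L=\lfloor n/k\rfloor-1$, and fix $k$ disjoint blocks of $L+1$ coordinates. Since $\gamma<\gamma_1$, there are $c\in(c_B,1)$ and $\theta\in(0,1)$ such that, for large $n$,
\[
J:=\frac m{2k}\log\frac1{1-c^2}\le(1-\theta)\log L .
\]
Set $N_l=(1-c^2)^{1-l/k}$ for $0\le l\le k$, and $w_l=\sqrt{N_l-N_{l-1}}/c$ for $l\ge1$. Then $\sum_lw_l^2=1$ and $w_l^2\le C_0/k$, where $C_0=c^{-2}\log\frac1{1-c^2}$.

For $i\in\mathcal I=\{0,\dots,L\}^k$, let $x_i\in\Sigma_k$ be the unit vector with entry $w_l$ at position $i_l$ of block $l$. We have
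\begin{equation}\label{eq:ham}
\norm{x_i-x_{i'}}^2\le2C_0\,d_H(i,i')/k .
\end{equation}
Draw $(i,j)\in\mathcal I^2$ uniformly subject to $i_l\ne j_l$ for all $l$, so that $x_i\perp x_j$. Given $(i,j)$, let $G$ be an $m\times n$ matrix with independent centred Gaussian rows of covariance $\mathrm{Id}+c(x_ix_j^\top+x_jx_i^\top)$. Then
\begin{equation}\label{eq:planted}
\norm{x_i-x_j}^2=2,\qquad \norm{G(x_i-x_j)}^2/m\to2(1-c)\quad\text{in probability}.
\end{equation}

\paragraph{Step 2: one signal carries little information.} We claim that
\begin{equation}\label{eq:KL}
\KL\big(\mathrm{law}(G,i)\,\|\,\Gamma\otimes U\big)\le kD,\qquad D:=\theta^{-1}L^{-\theta^3}\to0 .
\end{equation}
By symmetry, the same bound then holds for $(G,j)$.

Condition on $i$, which is uniform. Let $G_l$ consist of the $L$ columns $g_{l,p}$, $p\ne i_l$, of block $l$. The indices $j_l$ are independent and uniform among these columns. The restriction of $G$ to $x_i^\perp$ is standard Gaussian and independent of $j$. Moreover,
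\[
Gx_i=c\,Gx_j+\sqrt{1-c^2}\,Z,
\]
where $Z$ is a standard Gaussian vector independent of that restriction and of $j$. Thus $Gx_i=u_k$, where
\[
u_0=\sqrt{N_0}\,Z,\qquad u_l=u_{l-1}+\sqrt{N_l-N_{l-1}}\;g_{l,j_l}.
\]
Each $u_l$ has law $\mathcal N(0,N_l\mathrm{Id})$, and $N_k=1$. The relative entropy of $G$ with respect to $\Gamma$ is therefore the mutual information between $u_k$ and the restriction of $G$ to $x_i^\perp$. This equals $I(u_k;G_1,\dots,G_k)$, because the rest of that restriction is independent of $(u_k,G_1,\dots,G_k)$.

The pair $(G_l,j_l)$ is independent of $(u_{l-1},G_{<l})$. The chain rule and data processing give
\[
I(u_l;G_{\le l})=I(u_l;G_l)+I(u_l;G_{<l}\mid G_l)\le I(u_l;G_l)+I(u_{l-1};G_{<l}).
\]
It remains to show that $I(u_l;G_l)\le D$.

Write $v=u_l/\sqrt{N_l}=r\,g_{l,j_l}+\sqrt{1-r^2}\,Z'$. Here $Z'$ is standard Gaussian and independent of $(G_l,j_l)$, and $1-r^2=(1-c^2)^{1/k}$. In particular $J=-\frac m2\log(1-r^2)$. Let $\ell(g,\cdot)$ be the density of $\mathcal N(rg,(1-r^2)\mathrm{Id})$ with respect to $\mathcal N(0,\mathrm{Id})$. For $p\ne j_l$, the conditional mean of $\ell(g_{l,p},v)$ given $(j_l,g_{l,j_l},v)$ is $1$. By Jensen's inequality and the bound $\log(1+t)\le t^\theta/\theta$,
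\[
I(u_l;G_l)=\EE\log\Big(\frac1L\sum_{p\ne i_l}\ell(g_{l,p},v)\Big)
\le\EE\log\Big(1+\frac{\ell(g_{l,j_l},v)}L\Big)
\le\frac{\EE\,\ell(g_{l,j_l},v)^\theta}{\theta L^\theta}.
\]
Now $\log\ell(g_{l,j_l},v)=J+\frac12\langle v-Z',v+Z'\rangle$. The vectors $v\mp Z'$ are independent and Gaussian, with coordinate variances $2(1\mp\sqrt{1-r^2})$. So the last term has the law of $r\langle\xi,\xi'\rangle$, with $\xi,\xi'$ independent standard Gaussian vectors in $\RR^m$. Using $1-\theta^2r^2\ge(1-r^2)^{\theta^2}$, we obtain
\[
\EE\,\ell(g_{l,j_l},v)^\theta=e^{\theta J}(1-\theta^2r^2)^{-m/2}\le e^{(\theta+\theta^2)J}\le L^{\theta-\theta^3}.
\]
This proves \eqref{eq:KL}.

\paragraph{Step 3: making the pair admissible.} By the chain rule, \eqref{eq:KL} bounds each of the quantities
\[
\KL(\mathrm{law}(G)\|\Gamma),\qquad \EE\,\KL(\mathrm{law}(i\mid G)\|U),\qquad \EE\,\KL(\mathrm{law}(j\mid G)\|U)
\]
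by $kD$. Apply Marton's inequality conditionally on $G$, and then Jensen's inequality. We obtain $\hat\imath,\hat\jmath\in\mathcal I$, each uniform given $G$, with
\[
\EE\, d_H(i,\hat\imath)\le k\sqrt{D/2},\qquad \EE\, d_H(j,\hat\jmath)\le k\sqrt{D/2}.
\]
Talagrand's inequality couples $G$ with a standard Gaussian matrix $\widehat G$ so that $\EE\|G-\widehat G\|_{\mathrm{Frob}}^2\le2kD=o(m)$. Draw $\widehat G$ given $G$, independently of $(i,j,\hat\imath,\hat\jmath)$. Then each of $\hat\imath,\hat\jmath$ is uniform given $(G,\widehat G)$.

Set $\Psi=\widehat G/\sqrt m$, $X=x_{\hat\imath}$ and $X'=x_{\hat\jmath}$. This pair is admissible. By \eqref{eq:ham} and \eqref{eq:upper}, the vectors $X-x_i$ and $X'-x_j$, and their images under $\Psi$, tend to $0$ in norm, in probability. With \eqref{eq:planted}, this gives
\begin{equation}\label{eq:limit}
\norm{X-X'}-B\norm{\Psi(X-X')}\to\sqrt2\,\big(1-B\sqrt{1-c}\big)>0\quad\text{in probability}.
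\end{equation}
This is the first claim. By Corollary \ref{cor:model}(i), it already gives $p_n\le1/2+o(1)$.

\paragraph{Step 4: the success probability vanishes.} Suppose that $p_n\ge2p>0$ along a subsequence. For $a\in\mathcal I$, let $\Good_a$ be an event of probability at least $2p$ on which $x_a$ is recovered within $B\norm e$ for all $e$. Let $W=\{a:\Psi\in\Good_a\}$. Since $\EE\,U(W)\ge2p$, the event $\mathcal E=\{U(W)\ge p\}$ has probability at least $p$.

On $\mathcal E$, the uniform law on $W$ has relative entropy at most $\log(1/p)$ with respect to $U$. Since $\hat\imath$ is uniform given $\Psi$, Marton's inequality gives
\[
\EE[d_H(\hat\imath,W)\mid\Psi]\le\sqrt{k\log(1/p)/2}=o(k)\quad\text{on }\mathcal E,
\]
and likewise for $\hat\jmath$. Let $a,a'\in W$ be nearest to $\hat\imath,\hat\jmath$. By \eqref{eq:ham}, \eqref{eq:upper} and \eqref{eq:limit}, we have $\norm{x_a-x_{a'}}>B\norm{\Psi(x_a-x_{a'})}$ with probability at least $p-o(1)$. But two recovered signals are never in conflict, by the proof of Theorem \ref{thm:main}(i). This is a contradiction.

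\subsection*{Part (iii)}

Let $h(t)=t-1-\log t$, which is decreasing on $(0,1]$. The hypothesis reads $2/\gamma>h(B^{-2})$. Choose $\delta\in(0,1)$ such that
\begin{equation}\label{eq:delta}
\frac2\gamma\Big(\frac{1-\delta}{1+\delta}\Big)^2>h\big(B^{-2}(1+\delta)^{-2}\big).
\end{equation}
Keep $L$ and the blocks of Part (ii). Put $\Phi=\Psi/(1+\delta)$ and $b=\frac{1-\delta}{1+\delta}\sqrt{2(\log L)/m}$. Then $b\to0$, and $kb^2$ tends to the left side of \eqref{eq:delta}.

Start with a coordinate vector $z$ from the first block. For $l=2,\dots,k$, look in block $l$ for a column $\phi$ of $\Phi$ such that $\langle\phi,\Phi z\rangle\le-b\norm{\Phi z}$. If there is one, call the step a success. In that case, replace $z$ by a unit vector minimizing $\norm{\Phi\,\cdot\,}$ in the span of $z$ and the corresponding coordinate vector. Almost surely $\Phi z\ne0$ throughout, since $k\le m$.

Given the earlier blocks, the probability of success is the probability that the maximum of $L+1$ independent standard Gaussians exceeds $(1-\delta)\sqrt{2\log L}$. This tends to $1$. So with probability $1-o(1)$ there are $(1-o(1))k$ successes, and all columns of $\Phi$ have norm at most $1$. We work on this event.

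Let $t=\norm{\Phi z}^2\in(0,1]$ be the value before a success. The matrix
\[
\begin{pmatrix}t&-b\sqrt t\\-b\sqrt t&1\end{pmatrix}
\]
dominates the Gram matrix of $(\Phi z,\phi)$ entrywise. Its smaller eigenvalue $s\in(0,t]$ has an eigenvector with non-negative entries. Hence the value after the success is at most $s$.

We have $(t-s)(1-s)=b^2t$. The characteristic polynomial equals $b(1-b)(t-1)\le0$ at $1-b$, so $s\le1-b$, and therefore $(t-s)/t\le b$. It follows that
\[
h(s)-h(t)=\int_s^t\frac{1-u}u\,du\ge\frac1t\int_s^t(1-u)\,du=b^2-\frac{(t-s)^2}{2t}\ge b^2-\frac b2(t-s).
\]
The function $h(t)+\frac b2(1-t)$ is non-negative and decreasing, so its value grows by at least $b^2$ at each success. The final $t$ therefore satisfies $h(t)\ge(1-o(1))kb^2-b/2$. By \eqref{eq:delta}, $t<B^{-2}(1+\delta)^{-2}$ for large $n$.

The final $z$ is thus a unit vector in $\Sigma_k$ with $B\norm{\Psi z}<1$. For any $\eta$, a large multiple of $z$ violates \eqref{eq:lrip} with $x=0$ and $\alpha=B$. \qed

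\end{document}
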